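\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Label Complexity of Coverage Audits:\\[4pt]
A Proof by Counting Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coverage audit labels some items of a corpus in order to certify that fewer than $m$ of the $N_0$ items discarded by a filter are relevant. Anthony and Salehzadeh Nobari proved that, when no relevant item has been discarded, an audit with error probabilities $\beta$ and $\delta$ must inspect at least $(1-\beta-\delta)N_0/m$ discarded items on average, even if it is adaptive and randomised. We give a simpler proof, with the same constant and in the same generality. Place the discarded items on a circle. Each lies in $m$ of the $N_0$ arcs of length $m$, so a run that inspects $T$ of them can react to at most $mT$ arcs. The theorem is the expectation of this count. No planted set is drawn at random or selected by analysing the audit, and no probability of inspecting an item or a set is estimated.
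\end{abstract}

\section{Introduction}
\label{sec:intro}

Document review, study screening and retrieval all rely on a first-stage filter, or candidate generator, which splits a corpus into an included pool and an excluded pool. Later stages see only the included pool. An analyst therefore wants a certificate that few relevant items were excluded, and wants to know how many relevance judgements such a certificate costs.

Anthony and Salehzadeh Nobari~\cite{ASN2026} answer this question in the zero-miss regime, where the excluded pool in fact contains nothing relevant. Their main theorem~\cite[Theorem~13]{ASN2026} says that ruling out $m$ misses among $N_0$ excluded items takes at least $(1-\beta-\delta)N_0/m$ excluded-pool labels in expectation. Here $\delta$ bounds the probability of a false certificate, and $\beta$ bounds the probability of withholding the certificate when there are no misses. Uniform sampling attains this order~\cite[Corollary~15]{ASN2026}. Our purpose is to reduce the lower bound to a single deterministic count.

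Section~\ref{sec:setup} fixes the model. Section~\ref{sec:optimality} gives the proof and compares it with the simplest earlier argument we know. Section~\ref{sec:example} gives a numerical illustration.

\subsection{Motivating example}

An obvious approach is to divide the excluded pool into disjoint blocks of $m$ items. Any block might consist of misses, and one inspection checks only one block. This yields the factor $\lfloor N_0/m\rfloor$, which can fall short of $N_0/m$ by a factor close to two. With $N_0=5$ and $m=3$, for instance, there is room for only one block. Consider instead the five overlapping blocks
\[
\{1,2,3\},\quad \{2,3,4\},\quad \{3,4,5\},\quad \{4,5,1\},\quad \{5,1,2\}.
\]
One inspection now checks three blocks out of five, and the correct factor $5/3$ appears. The proof below does the same for every $N_0$ and $m$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2em]
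\item \textbf{A counting proof:} We obtain the lower bound of~\cite{ASN2026}, at full strength, by taking the expectation of one inequality that holds for every random seed (Theorem~\ref{thm:lower}).
\item \textbf{A weaker hypothesis:} The proof uses validity on only $N_0$ labellings, listed independently of the audit. The bound therefore persists when the auditor is promised that the misses are consecutive. Under that promise it is exact whenever $m$ divides $N_0$ (Remark~\ref{rem:consecutive}).
\end{enumerate}
We also include the standard matching upper bound, so that the minimax statement is proved in full (Corollary~\ref{cor:minimax}).

\subsection{Relation to existing work}

Every proof discussed here, including ours, uses the fact that changing labels which a run never reads leaves the run unchanged. The proofs differ in how they find labels to change. In~\cite{ASN2026}, a uniformly random $m$-subset is made relevant. The argument conditions on the audit's seed, bounds the conditional probability that the subset is hit, and averages over both sources of randomness.

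The problem is also one of randomised query complexity. The disjoint-block argument above is Nisan's block-sensitivity bound~\cite{Nisan1991}. Fractional block sensitivity~\cite{Aaronson2008,Tal2013,GSS2016} allows weighted, overlapping blocks. The resulting lower bound, as presented by Ben-David and Blais~\cite[Section~2.1]{BenDavidBlais2020}, introduces the probability of querying each coordinate, bounds the sum of these probabilities on each block, and combines the blocks using the weights.

The simplest earlier argument we know that yields the full constant is that of Fischer~\cite[Lemma~2.5]{Fischer2024}, who changes the $m$ coordinates least likely to be queried. It is stated for property testers with a fixed query budget and error $1/3$, but it carries over directly to the audit problem. We take it as the benchmark in Remark~\ref{rem:comparison}.

Our proof borrows the comparison of runs with a common seed from this literature. The device of replacing all $m$-subsets by the arcs of a circle comes from Katona's proof of the Erd\H{o}s--Ko--Rado theorem~\cite{Katona1972}. With weight $1/m$ each, the arcs form a fractional packing of blocks, so we claim no new lower-bound principle. The simplification is that, with these blocks, the argument can be completed for a fixed seed before any probability is taken.

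\section{Problem setup}
\label{sec:setup}

We use the finite-corpus model of~\cite{ASN2026}.

\subsection{Finite-corpus model}

Fix a corpus $\{x_1,\ldots,x_N\}$ and a candidate generator $g$ with values in $\{0,1\}$. The \emph{excluded pool} is $\{i:g(x_i)=0\}$, and its size is $N_0\ge1$. A \emph{labelling} is a vector $y\in\{0,1\}^N$, where $y_i=1$ means that $x_i$ is relevant. Its number of misses is
\[
M_0(y):=|\{i:g(x_i)=0,\ y_i=1\}|.
\]
For a given integer $m\in\{1,\ldots,N_0\}$, the aim is to certify that $M_0(y)\le m-1$.

\subsection{Audit model}

An audit draws a random seed $R$ and then proceeds in steps. At each step it either inspects an item, from either pool, or stops and reports a bound $\widehat M_U$. Its \emph{history} is the list of indices inspected so far, together with their labels.

\begin{assumption}[Fixed rule and noiseless labels]
\label{ass:rule}
Each action, including the value reported, is a measurable function of the seed and the current history. Neither this function nor the law of the seed depends on the labelling. Inspecting item $i$ reveals $y_i$.
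\end{assumption}

Let $V(y)$ be the indicator that the audit, run on the labelling $y$, stops and reports $\widehat M_U\le m-1$. We call $V(y)$ the \emph{verdict}. It is a function of $R$, and $\mathbb E$ denotes expectation over $R$. For $\beta,\delta\in(0,1)$, the two requirements on an audit are
\begin{align}
\mathbb E\,V(y)&\le\delta &&\text{whenever } M_0(y)\ge m &&\text{(validity)},\label{eq:valid}\\
\mathbb E\,V(y)&\ge1-\beta &&\text{whenever } M_0(y)=0 &&\text{(zero-miss success)}.\label{eq:success}
\end{align}

\section{Optimality of excluded-pool auditing}
\label{sec:optimality}

\subsection{The lower bound}

The theorem charges only for distinct excluded items. Included-pool labels and repeated inspections are free.

\begin{theorem}[Audit lower bound of Anthony and Salehzadeh Nobari]
\label{thm:lower}
Let $\beta+\delta<1$, and suppose that an audit satisfies \eqref{eq:valid} and \eqref{eq:success}. Let $y^0$ be any labelling with $M_0(y^0)=0$, and let $T$ be the number of distinct excluded items inspected under $y^0$. Then
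\[
\mathbb E\,T\ \ge\ (1-\beta-\delta)\frac{N_0}{m}.
\]
In particular, $\mathbb E\,T\ge N_0/(4m)$ when $\beta\le1/2$ and $\delta<1/4$.
\end{theorem}

\begin{proof}
Number the excluded items $1,\ldots,N_0$ around a circle. For $j=1,\ldots,N_0$, let arc $j$ consist of the items $j,\ldots,j+m-1$ modulo $N_0$, and obtain $y^j$ from $y^0$ by making these $m$ items relevant.

Fix the seed. Each excluded item lies in arc $j$ for exactly $m$ values of $j$, so the run on $y^0$ inspects an item of arc $j$ for at most $mT$ values of $j$. For every other $j$, each label this run reads is the same under $y^j$, so the audit repeats the run step by step and $V(y^j)=V(y^0)$. Since verdicts lie in $\{0,1\}$,
\begin{equation}
\label{eq:count}
mT\ \ge\ \sum_{j=1}^{N_0}\bigl(V(y^0)-V(y^j)\bigr).
\end{equation}
By \eqref{eq:valid} and \eqref{eq:success}, each summand has expectation at least $1-\beta-\delta$. Hence $m\,\mathbb E\,T\ge N_0(1-\beta-\delta)$.
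\end{proof}

\begin{remark}[Comparison with the least-inspected-set argument]
\label{rem:comparison}
Adapted to this setting, and without its dispensable reduction to non-adaptive algorithms, Fischer's argument~\cite{Fischer2024} needs three steps before it can compare runs:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item introduce the inspection probabilities $p_i$ under $y^0$, and identify their sum with $\mathbb E\,T$;
\item order them, and show that the $m$ smallest sum to at most $m\,\mathbb E\,T/N_0$;
\item bound the probability of inspecting one of those $m$ items by a union bound.
\end{enumerate}
The proof above replaces all three by the observation that $T$ points meet at most $mT$ arcs. This observation is a union bound in counting form, and steps (i) and (ii) disappear. Fischer's argument is already short, so the saving is small in absolute terms. Relative to~\cite{ASN2026}, the proof removes the second source of randomness, together with the conditioning and the iterated averaging that it requires.
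\end{remark}

\begin{remark}[Consecutive misses and sharpness]
\label{rem:consecutive}
Validity was used only at $y^1,\ldots,y^{N_0}$. Theorem~\ref{thm:lower} thus holds even if the auditor knows that the misses, if there are any, form one arc of length $m$ in a known circular order. The random-subset and least-inspected-set arguments do not give this conclusion, because the sets they plant need not be arcs.

For this restricted problem the bound is exact when $m$ divides $N_0$. Consider the following audit. With probability $\delta$ it reports $m-1$, and with probability $\beta$ it reports $N_0$, in both cases without inspecting anything. Otherwise it inspects the excluded items $m,2m,\ldots,N_0$, and reports $m-1$ if none is relevant and $N_0$ if one is. Every arc contains one of these items. Hence the audit certifies with probability $\delta$ when the misses form an arc, and with probability $1-\beta$ when there are none, while $\mathbb E\,T=(1-\beta-\delta)N_0/m$.

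For $m=1$ this audit satisfies \eqref{eq:valid} without any promise. The constant $1-\beta-\delta$ in Theorem~\ref{thm:lower} therefore cannot be replaced by a larger function of $(\beta,\delta)$ alone.
\end{remark}

\subsection{The matching upper bound}

The upper bound is the usual zero-count calculation, which we give in the form used in~\cite{ASN2026}. A slightly sharper sample size was obtained for election audits by Aslam, Popa and Rivest~\cite{AslamPopaRivest2007}.

\begin{corollary}[Minimax label complexity]
\label{cor:minimax}
Let $\beta+\delta<1$ and fix a zero-miss labelling. With the infimum taken over all audits satisfying \eqref{eq:valid} and \eqref{eq:success},
\[
(1-\beta-\delta)\frac{N_0}{m}
\ \le\ \inf\mathbb E\,T
\ \le\ \Bigl(1+\log\frac1\delta\Bigr)\frac{N_0}{m}.
\]
The order $\Theta(N_0/m)$ is attained by a non-adaptive audit that inspects at most $(N_0/m)\log(1/\delta)+1$ items.
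\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower}. For the second, draw
\[
n_0=\bigl\lceil N_0(1-\delta^{1/m})\bigr\rceil\le N_0
\]
excluded items uniformly without replacement. Report $m-1$ if none is relevant, and $N_0$ otherwise. When there are no misses this audit always certifies, so \eqref{eq:success} holds.

If there are at least $m$ misses, fix $m$ of them. The sample cannot avoid them when $n_0>N_0-m$. Otherwise it avoids them with probability
\[
\frac{\binom{N_0-m}{n_0}}{\binom{N_0}{n_0}}
=\prod_{k=0}^{m-1}\Bigl(1-\frac{n_0}{N_0-k}\Bigr)
\le\Bigl(1-\frac{n_0}{N_0}\Bigr)^m\le\delta.
\]
Thus \eqref{eq:valid} holds. Finally, $1-e^{-u}\le u$ gives $n_0\le(N_0/m)\log(1/\delta)+1$, and $1\le N_0/m$.
\end{proof}

\section{Worked example}
\label{sec:example}

Take $N_0=70{,}000$, the pool size in the worked example of~\cite{ASN2026}, with $m=1{,}000$ and $\beta=\delta=0.05$. There are $70{,}000$ arcs, and each contributes at least $0.9$ to the expected right-hand side of~\eqref{eq:count}. One label meets $1{,}000$ arcs, so every audit satisfying the two requirements inspects at least $63$ excluded items on average when there are no misses. The audit of Corollary~\ref{cor:minimax} inspects $210$. If the misses are promised to be consecutive, Remark~\ref{rem:consecutive} shows that the optimal expected number is exactly $63$.

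\section{Conclusion}

The lower bound for zero-miss coverage audits is the expectation of the count~\eqref{eq:count}. Each factor has a direct meaning: $N_0$ is the number of arcs, $m$ is the number that one label can check, and $1-\beta-\delta$ is the required drop in certification probability on each arc. Adaptivity needs no separate treatment, because the count is made on a completed run.

Like the original theorem, the bound does not capture the factor $\log(1/\delta)$ in the cost of uniform sampling. Remark~\ref{rem:consecutive} shows that any lower bound with that factor must use validity against misses that are not consecutive.

\end{document}
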